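\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\Id}{\mathbf{I}_d}

\title{SEEDS-1 Has Strong Order One:\\ A Short Proof for Lipschitz Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models generate samples by numerically solving a stochastic differential equation whose drift contains a neural network. Gonzalez et al.\ introduced the exponential solver SEEDS-1 for this equation. Their main theorem states that it has strong order one, uniformly in time, whenever the network is Lipschitz. Their argument omits a noise term, and gives order $1/2$ once that term is restored. The usual routes to a better rate either differentiate the drift or fall slightly short of order one. We give a short and complete proof under the original hypotheses. Conditioning at a midpoint splits each local error into a forward martingale difference, a backward martingale difference and a remainder. One finite-dimensional Gaussian change of variables bounds the remainder. The network is never differentiated or approximated. The result holds for every grid and every square-integrable initial value, with a constant that does not depend on where sampling stops.
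\end{abstract}

\section{Introduction}

Sampling from a diffusion probabilistic model amounts to integrating a reverse-time stochastic differential equation (SDE) \cite{song}. Each step costs a network evaluation, so the order of the solver matters. The SEEDS solvers of Gonzalez et al.\ \cite{seeds} integrate the linear drift and the noise exactly and approximate only the network term. The main theorem of that paper \cite[Th.~4.1]{seeds} asserts that the one-stage solver SEEDS-1 has strong order $1$. It assumes only Lipschitz and linear growth bounds on the network.

For additive noise and a smooth drift, order one is classical \cite{KP}. For a Lipschitz drift, a step of size $h$ can have a bias of size $h^{3/2}$, and adding $1/h$ such bounds gives only $h^{1/2}$. Any proof must therefore find a gain across steps. The argument in \cite{seeds} does not address this point (see Section~\ref{sec:main}).

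Our aim is an elementary proof of the theorem as stated. It has three parts: (1) a rescaling that turns SEEDS-1 into an Euler scheme; (2) a decomposition of the local errors into forward and backward martingale differences, in the manner of Lyons and Zheng \cite{LZ} and of Naor, Peres, Schramm and Sheffield \cite{NPSS}; (3) a shift of the numerical trajectory, which replaces the reversibility that those works assume.

Our contributions are as follows: (a) we prove the theorem from the inequalities of Gr\"onwall, Doob and Jensen and Gaussian concentration, with no It\^o--Taylor expansion; (b) we remove the condition in \cite{seeds} that a grid of $M$ steps has mesh $O(1/M)$; (c) we obtain a constant independent of the final sampling time, so that the bound holds on all of $[0,1]$. We treat the variance-preserving (VP) noise prediction model, which is the setting of the theorem.

\section{Background on SEEDS-1}

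\paragraph{The reverse SDE.} Fix $\beta_d,\beta_m>0$. For $t\in[0,1]$ the VP coefficients are
\[
\sigma_t=\bigl(e^{\beta_dt^2/2+\beta_mt}-1\bigr)^{1/2},\qquad
\alpha_t=(1+\sigma_t^2)^{-1/2},\qquad
\bar\sigma_t=\alpha_t\sigma_t,\qquad \lambda_t=-\log\sigma_t .
\]
Put $f(t)=\dot\alpha_t/\alpha_t$ and $g(t)=\alpha_t(\dd\sigma_t^2/\dd t)^{1/2}$. Given a network $F_\theta:\R^d\times[0,1]\to\R^d$, we solve
\begin{equation}\label{eq:sde}
\dd\x_t=\bigl[f(t)\x_t+g^2(t)\bar\sigma_t^{-1}F_\theta(\x_t,t)\bigr]\dd t+g(t)\,\dd\bw_t
\end{equation}
from $t=1$ down to $t=0$. Here $\bw$ is a Wiener process in reverse time, and $\x_1$ is square-integrable and independent of $\bw$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\E|Z|^2)^{1/2}$. The following conditions are equivalent to those imposed on the network in \cite[Assumption~C.1]{seeds}.

\begin{assumption}\label{ass}
There is $K>0$ such that, for all $z,z'\in\R^d$ and $t,t'\in[0,1]$,
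\begin{gather*}
|F_\theta(z,t)-F_\theta(z',t)|\le K|z-z'|,\qquad |F_\theta(z,t)|\le K(1+|z|),\\
|F_\theta(z,t)-F_\theta(z,t')|\le K(1+|z|)|t-t'|.
\end{gather*}
\end{assumption}

\paragraph{The solver.} Take a deterministic grid $1=t_0>t_1>\dots>t_M>0$, and put $h_k=\lambda_{t_{k+1}}-\lambda_{t_k}$ and $h=\sup_kh_k$. SEEDS-1 starts from $\tilde\x_1=\x_1$ and is given, for $t\in[t_{k+1},t_k]$, by
\begin{equation}\label{eq:seeds}
\tilde\x_t=\frac{\alpha_t}{\alpha_{t_k}}\tilde\x_{t_k}
-2\bar\sigma_t\bigl(e^{\lambda_t-\lambda_{t_k}}-1\bigr)F_\theta(\tilde\x_{t_k},t_k)
+\alpha_t\int_{t_k}^t\frac{g(a)}{\alpha_a}\,\dd\bw_a .
\end{equation}
At $t=t_{k+1}$ the last term equals $-\bar\sigma_t\sqrt{e^{2h_k}-1}\,\epsilon_k$ with independent $\epsilon_k\sim\mathcal N(0,\Id)$. Thus \eqref{eq:seeds} is the update of \cite{seeds}, driven by the same noise as \eqref{eq:sde} and extended between grid points by a partial step.

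Since $\lambda_0=\infty$, finitely many steps of finite size cannot reach $t=0$, and the proof in \cite{seeds} stops at a fixed $t_M>0$. We also allow $M=\infty$ with $t_k\downarrow0$ and $h<\infty$. In that case $t_M$ means $0$, and $\tilde\x_0=\lim_{t\downarrow0}\tilde\x_t$. The proof shows that this limit exists.

\section{Summing Local Errors without Derivatives}\label{sec:ingredients}

This section states the three ingredients. Their proofs are in Appendices~\ref{app:euler} and~\ref{app:proofs}.

\paragraph{SEEDS-1 as an Euler scheme.} We divide the state by $\alpha_t$ and use the noise level as time. This substitution is familiar from \cite{ddim,edm}, and SEEDS-1 is also identified with a transformed Euler scheme in \cite{rex}. Set
\[
u=1-\frac{\sigma_t}{\sigma_1}\in[0,1],\qquad
X_u=\frac{\x_t}{\sigma_1\alpha_t},\qquad
Y_u=\frac{\tilde\x_t}{\sigma_1\alpha_t},\qquad
b(u,z)=-2F_\theta(\sigma_1\alpha_tz,t).
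\]
Let $0=u_0<u_1<\cdots$ be the image of the grid, and write $\delta_k=u_{k+1}-u_k$ and $y_k=Y_{u_k}$.

\begin{proposition}\label{prop:euler}
Under Assumption~\ref{ass}, we have $y_0=X_0$ and
\begin{align}
X_u&=X_0+\int_0^ub(s,X_s)\,\dd s+N_u,\label{eq:X}\\
Y_u&=y_k+(u-u_k)\,b(u_k,y_k)+N_u-N_{u_k},\qquad u\in[u_k,u_{k+1}].\label{eq:Y}
\end{align}
The process $N$ is continuous, centered Gaussian and independent of $X_0$. It has independent increments, and $N_u$ has covariance $\tau(u)\Id$, where $\tau(u)=2u-u^2$. For some $L=L(K,\beta_d,\beta_m)>0$,
\begin{equation}\label{eq:b}
\begin{gathered}
|b(u,z)-b(u,z')|\le L|z-z'|,\qquad |b(u,z)|\le L(1+|z|),\\
|b(u,z)-b(u',z)|\le L(1+|z|)|u-u'|.
\end{gathered}
\end{equation}
The steps $\delta_k$ and the variances $v_k=\tau(u_{k+1})-\tau(u_k)$ satisfy
\begin{equation}\label{eq:grid}
\delta_k\le h,\qquad \sum_kv_k\le1,\qquad
0<\frac{v_k}{\delta_k}\le\frac{v_j}{\delta_j}\le2\quad\text{for }j\le k.
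\end{equation}
\end{proposition}

\paragraph{Midpoint decomposition.} For the rest of this section, let $M<\infty$. The main error in \eqref{eq:Y} arises because the drift ignores the noise of the current step. We therefore fix deterministic times $s_k\in(u_k,u_{k+1}]$ and deterministic $1$-Lipschitz maps $G_k:\R^d\to\R^d$, and study the sums of
\[
D_k=G_k(y_k+N_{s_k}-N_{u_k})-G_k(y_k),\qquad 0\le k<M.
\]
Choose $m_k\in(u_k,s_k)$ so that it cuts the variance of this noise increment in half, and put
\[
r_k=\tau(m_k)-\tau(u_k)=\tau(s_k)-\tau(m_k)\le v_k/2,\qquad \xi_k=N_{m_k}-N_{u_k}.
\]
Let $\mathcal F_u$ be generated by $X_0$ and $(N_s)_{s\le u}$. Let $\gamma_r$ be the density of $\mathcal N(0,r\Id)$, and write $P_rG=\gamma_r*G$. We condition twice:
\begin{equation}\label{eq:AB}
A_k=\E[D_k\mid\mathcal F_{m_k}]=P_{r_k}G_k(y_k+\xi_k)-G_k(y_k),\qquad
B_k=\E[A_k\mid y_{k+1}].
\end{equation}
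Conditional expectations are orthogonal projections in $L^2$, so
\begin{equation}\label{eq:pyth}
\|D_k-A_k\|^2+\|A_k-B_k\|^2+\|B_k\|^2=\|D_k\|^2\le d\,v_k .
\end{equation}
We will see that the $D_k-A_k$ are martingale differences as $k$ increases, and that the $A_k-B_k$ are martingale differences as $k$ decreases. Only $B_k$ needs a further estimate.

\paragraph{Shifting the trajectory.} In terms of the midpoint $z=y_k+\xi_k$, we have $A_k=P_{r_k}G_k(z)-G_k(z-\xi_k)$. If $\xi_k$ were independent of $(z,y_{k+1})$, then $B_k$ would vanish, because $\xi_k$ has variance exactly $r_k$. We obtain this independence under a nearby probability measure, by spreading $\xi_k$ over all the earlier steps. The cost of the change of measure gives the following bound.

\begin{lemma}\label{lem:shift}
For every $k<M$, we have $\displaystyle\|B_k\|\le(L+2)\sqrt d\,\frac{\delta_k}{\sqrt{u_{k+1}}}$.
\end{lemma}

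These bounds add up to a Riemann sum of $u^{-1/2}$. As a result, the sums of the $D_k$ stay bounded however fine the grid is.

\begin{proposition}\label{prop:sum}
For every choice of the times $s_k$ and the maps $G_k$,
\[
\biggl\|\max_{n<M}\Bigl|\sum_{k\le n}D_k\Bigr|\biggr\|\le(2L+10)\sqrt d .
\]
\end{proposition}

\section{Strong Convergence of SEEDS-1}\label{sec:main}

Proposition~\ref{prop:sum} and Gr\"onwall's inequality give the main theorem of \cite{seeds}. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, SEEDS-1 converges to the solution of \eqref{eq:sde} with strong order $1$. More precisely, there is a constant $C$, depending only on $K$, $\beta_d$ and $\beta_m$, such that for every grid
\[
\Bigl(\E\sup_{t_M\le t\le1}|\tilde\x_t-\x_t|^2\Bigr)^{1/2}\le C\bigl(\sqrt d+\|\x_1\|\bigr)\,h .
\]
When $M=\infty$, the supremum is over the whole interval $[0,1]$.
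\end{theorem}

\paragraph{Comparison with the original argument.} The proof in \cite{seeds} uses the claim, made in its Appendix~C.2.2, that the interpolated scheme differs from its last grid value by $O(h^2)$ in second moment. The formula given there for this difference omits the stochastic integral in \eqref{eq:seeds}. That integral has second moment $d\,\bar\sigma_t^2(e^{2(\lambda_t-\lambda_{t_k})}-1)$, which is of order $h$. The claim thus fails even for $F_\theta=0$, and with the corrected bound the argument yields order $1/2$. The same appendix also appeals to It\^o--Taylor expansions and to \cite[Th.~10.6.3]{KP}. These require derivatives of the drift that Assumption~\ref{ass} does not supply. We use no result of \cite{seeds}.

\paragraph{Comparison with existing convergence results.} We know of no earlier complete proof under Assumption~\ref{ass} alone. Pfarr, Timofte and Werner \cite{PTW} obtain order one for an exponential integrator, assuming regularity of the It\^o--Taylor coefficient functions. For irregular drifts, it is standard to reduce the Euler error to a quadrature error \cite{DG,NS}, and we do the same. Butkovsky, Dareiotis and Gerencs\'er \cite[Th.~2.1]{BDG} bound that error by stochastic sewing, heat kernel estimates and Girsanov's theorem. For a bounded Lipschitz drift on a uniform grid they obtain order $1-\varepsilon$. Altmeyer \cite{Alt} bounds quadrature errors at a fixed time, on uniform grids, through the two-time distributions of the process. He obtains the rate $h\sqrt{\log(1/h)}$ for Lipschitz integrands under heat kernel bounds, and the rate $h$ for $H^1$ integrands under suitable conditions on the process. Here Lemma~\ref{lem:shift} and Doob's inequality replace these tools, and they give the supremum in time with no loss in the rate.

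Closest in spirit is the recent note of Pedrotti and Whalley \cite{PW}. They prove that the unadjusted Langevin algorithm has Wasserstein bias $O(h)$ for a strongly convex potential with bounded Hessian. They split each local error into a telescoping term and a martingale difference by spectral calculus. This uses a stationary reversible diffusion and a constant step, neither of which is available here.

The devices in our proof have known sources. For a stationary reversible chain, the splitting of an increment at its midpoint into forward and backward martingale differences appears in \cite{NPSS}, as a discrete form of \cite{LZ}. The gradual shift of a trajectory is the coupling behind Wang's shift Harnack inequality \cite{Wang}, which Altschuler and Chewi \cite{AC} developed for Euler chains. The passage from Gaussian concentration to an entropy bound is the argument of Bobkov and G\"otze \cite{BG}. What we add is their combination in Lemma~\ref{lem:shift}, which makes the midpoint splitting work for the numerical scheme itself.

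\begin{remark}
Conditions \eqref{eq:grid} also hold for $\tau(u)=u$ with $h=\max_k\delta_k$, and Appendix~\ref{app:proofs} then applies without change. Hence the Euler--Maruyama scheme on $[0,1]$, with standard Brownian noise and a drift satisfying \eqref{eq:b}, has strong order one on arbitrary grids.
\end{remark}

\section{Conclusions}

SEEDS-1 has strong order one under the Lipschitz hypotheses of \cite{seeds}. Up to a summable remainder, its local errors are the increments of two martingales running in opposite directions. \textbf{Limitations.} The constant is exponential in $L$, so the theorem gives an order of convergence and not a practical error estimate. We do not consider the multi-stage solvers or the error made in learning the network.

\appendix

\section{Derivation of the Euler Form}\label{app:euler}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
Since $g^2(t)/\bar\sigma_t=2\alpha_t\dot\sigma_t$, equation \eqref{eq:sde} is equivalent to
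\[
\dd(\x_t/\alpha_t)=2F_\theta(\x_t,t)\,\dd\sigma_t+\frac{g(t)}{\alpha_t}\,\dd\bw_t .
\]
Divide by $\sigma_1$ and use $\dd\sigma_t=-\sigma_1\dd u$. This gives \eqref{eq:X} with the Wiener integral $N_u=\sigma_1^{-1}\int_1^tg(a)\alpha_a^{-1}\dd\bw_a$, whose coordinates have variance $(\sigma_1^2-\sigma_t^2)/\sigma_1^2=\tau(u)$. Dividing \eqref{eq:seeds} by $\sigma_1\alpha_t$ gives \eqref{eq:Y}, because $\sigma_t(e^{\lambda_t-\lambda_{t_k}}-1)=\sigma_{t_k}-\sigma_t=\sigma_1(u-u_k)$.

As functions of $\sigma=\sigma_1(1-u)$, both $t$ and $\alpha_t$ are Lipschitz:
\[
\frac{\dd t}{\dd\sigma}=\frac{2\sigma}{(1+\sigma^2)(\beta_dt+\beta_m)}\le\frac1{\beta_m},
\qquad
\Bigl|\frac{\dd\alpha}{\dd\sigma}\Bigr|=\frac{\sigma}{(1+\sigma^2)^{3/2}}\le1 .
\]
As $\alpha_t\le1$, Assumption~\ref{ass} gives \eqref{eq:b} with $L=2K(1+\sigma_1)^2(1+1/\beta_m)$. In particular, \eqref{eq:X} has a unique continuous solution on $[0,1]$ for each path of $N$. Finally, \eqref{eq:grid} follows from $\delta_k=(1-u_k)(1-e^{-h_k})$, $\tau(1)=1$ and $v_k/\delta_k=2-u_k-u_{k+1}$.
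\end{proof}

\section{Convergence Proofs}\label{app:proofs}

\subsection{Preliminaries}

Besides the inequalities of Jensen and Minkowski, we use three textbook facts.
\begin{itemize}
\item \emph{Gr\"onwall.} If $\phi$ is continuous and $\phi(u)\le c+L\int_0^u\phi(s)\,\dd s$ on $[0,U]$, with $c\ge0$ and $U\le1$, then $\phi\le ce^L$.
\item \emph{Doob.} If $(S_a)_{a\le T}$ is an $\R^d$-valued square-integrable martingale, in discrete time or with continuous paths, then $\|\sup_a|S_a|\|\le2\|S_T\|$.
\item \emph{Gaussian concentration} \cite[Th.~5.5]{BLM}. If $\xi\sim\mathcal N(0,r\Id)$ and $\psi:\R^d\to\R$ is $\ell$-Lipschitz with $\E\psi(\xi)=0$, then $\E e^{\psi(\xi)}\le e^{r\ell^2/2}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:shift}}

Fix $k$ and drop it from $A_k$, $B_k$, $G_k$, $\xi_k$ and $r_k$. If $u_{k+1}>2u_k$, then $u_{k+1}<2\delta_k$, and \eqref{eq:pyth} and \eqref{eq:grid} give $\|B\|^2\le2d\delta_k\le4d\delta_k^2/u_{k+1}$, which suffices. So assume $u_{k+1}\le2u_k$. In particular, $u_k>0$.

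\paragraph{The shift.} Put $\eta_j=N_{u_{j+1}}-N_{u_j}$ for $j<k$, and $\eta_k=N_{u_{k+1}}-N_{m_k}$. Then $y_0,\xi,\eta_0,\dots,\eta_k$ are independent, and $\eta_j\sim\mathcal N(0,w_j\Id)$ with $w_j\ge v_j/2$. Define
\[
z_j=y_j+\frac{u_j}{u_k}\,\xi\quad(0\le j\le k),\qquad z_{k+1}=y_{k+1}.
\]
Thus $z_0=y_0$ and $z_k=y_k+\xi$. By \eqref{eq:Y}, for $0\le j\le k$,
\begin{equation}\label{eq:z}
z_{j+1}=z_j+\delta_jb(u_j,z_j)+(\eta_j+e_j),\qquad
e_j=\delta_j\Bigl[b(u_j,y_j)-b(u_j,z_j)+\mathbf 1_{\{j<k\}}\frac{\xi}{u_k}\Bigr].
\end{equation}
The vector $e_j$ depends only on $y_0,\xi,\eta_0,\dots,\eta_{j-1}$. By \eqref{eq:b}, and since $u_{k+1}\le\min(1,2u_k)$,
\begin{equation}\label{eq:e}
|e_j|\le\delta_j\Bigl(L+\frac1{u_k}\Bigr)|\xi|\le\frac{L+2}{u_{k+1}}\,\delta_j|\xi| .
\end{equation}

\paragraph{The change of measure.} Let $\Lambda=\prod_{j\le k}\gamma_{w_j}(\eta_j+e_j)/\gamma_{w_j}(\eta_j)$. For every measurable $\Phi\ge0$,
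\[
\E\bigl[\Lambda\,\Phi(y_0,\xi,\eta_0+e_0,\dots,\eta_k+e_k)\bigr]
=\E\bigl[\Phi(y_0,\xi,\eta_0,\dots,\eta_k)\bigr].
\]
To see this, fix $(y_0,\xi)$, write the left side as an integral against $\prod_j\gamma_{w_j}(\eta_j+e_j)\,\dd\eta_j$, and translate the variables in the order $\eta_k,\dots,\eta_0$. By \eqref{eq:z}, the trajectory $(z_j)_{j\le k+1}$ is a function of $y_0$ and $(\eta_j+e_j)_{j\le k}$. Hence $\mathbb Q=\Lambda\mathbb P$ is a probability measure under which $\xi$ is $\mathcal N(0,r\Id)$ and independent of $(z_k,z_{k+1})$.

\paragraph{The estimate.} By \eqref{eq:AB}, $A=P_rG(z_k)-G(z_k-\xi)$, and $B$ is a function of $z_{k+1}$. For fixed $(z_k,z_{k+1})$, the map $\xi\mapsto\langle B,A\rangle/r$ is therefore $(|B|/r)$-Lipschitz and has mean zero under $\mathcal N(0,r\Id)$. Gaussian concentration, applied under $\mathbb Q$ conditionally on $(z_k,z_{k+1})$, gives
\[
\E\exp\Bigl(\log\Lambda+\frac{\langle B,A\rangle}{r}-\frac{|B|^2}{2r}\Bigr)\le1 .
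\]
The exponent is integrable, so by Jensen's inequality its mean under $\mathbb P$ is at most $0$. We have $\E\langle B,A\rangle=\|B\|^2$ by the definition of $B$. We also have $\E\log\Lambda=-\sum_j\|e_j\|^2/(2w_j)$, because $\eta_j$ is centered and independent of $e_j$. With \eqref{eq:e} and $\|\xi\|^2=d\,r$, this yields
\[
\|B\|^2\le r\sum_{j\le k}\frac{\|e_j\|^2}{w_j}
\le\frac{(L+2)^2\,d\,r}{u_{k+1}^2}\sum_{j\le k}\frac{r\delta_j^2}{w_j}.
\]
By \eqref{eq:grid}, $r/w_j\le v_k/v_j\le\delta_k/\delta_j$, so the last sum is at most $\delta_ku_{k+1}$. Also $r\le v_k/2\le\delta_k$. Hence $\|B\|^2\le(L+2)^2d\,\delta_k^2/u_{k+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:sum}}

Write $D_k=(D_k-A_k)+(A_k-B_k)+B_k$. We bound the $L^2$ norm of the maximal partial sum for each of the three terms.

The term $D_k-A_k$ is $\mathcal F_{u_{k+1}}$-measurable and has mean zero given $\mathcal F_{u_k}$. Martingale differences are orthogonal, so Doob's inequality, \eqref{eq:pyth} and $\sum_kv_k\le1$ give the bound $2\sqrt d$.

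For the second term, let $\mathcal G_k$ be generated by $y_k$ and $(N_s-N_{u_k})_{s\ge u_k}$. By \eqref{eq:Y}, $\mathcal G_{k+1}\subset\mathcal G_k$, and by \eqref{eq:AB}, $A_k-B_k$ is $\mathcal G_k$-measurable. The increments of $N$ after $u_{k+1}$ are independent of $(A_k,y_{k+1})$, so $\E[A_k\mid\mathcal G_{k+1}]=B_k$. The tail sums $\sum_{n\le k<M}(A_k-B_k)$ thus form a martingale as $n$ decreases, and as before their maximum has norm at most $2\sqrt d$. Each partial sum is a difference of two tail sums, which gives the bound $4\sqrt d$.

For the third term, Lemma~\ref{lem:shift} gives
\[
\sum_{k<M}\|B_k\|\le(L+2)\sqrt d\int_0^1\frac{\dd u}{\sqrt u}=(2L+4)\sqrt d .
\]
The three bounds add up to $(2L+10)\sqrt d$. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

First let $M<\infty$, and take all suprema over $u\in[0,u_M]$. Put $R=1+\sup_u|Y_u|$. By \eqref{eq:Y}, \eqref{eq:b} and Gr\"onwall's inequality for the running maximum, $R\le e^L(1+|X_0|+\sup_u|N_u|)$. Doob's inequality then gives
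\begin{equation}\label{eq:R}
\|R\|\le e^L\bigl(1+\|X_0\|+2\sqrt d\bigr).
\end{equation}

For $s\in(u_k,u_{k+1}]$, put $q(s)=b(s,y_k+N_s-N_{u_k})-b(s,y_k)$. The point $y_k+N_s-N_{u_k}$ is within $LhR$ of $Y_s$, and $|b(s,y_k)-b(u_k,y_k)|\le LhR$. Therefore
\[
|b(s,X_s)-b(u_k,y_k)-q(s)|\le L|X_s-Y_s|+L(L+1)hR .
\]
The noise cancels in $X-Y$, which starts at $0$ and has derivative $b(s,X_s)-b(u_k,y_k)$ on $(u_k,u_{k+1})$. So Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\sup_u|X_u-Y_u|\le e^L\Bigl(L(L+1)hR+\sup_u\Bigl|\int_0^uq(s)\,\dd s\Bigr|\Bigr).
\end{equation}

Substituting $s=u_k+\rho\delta_k$ in each step, we get
\[
\int_0^uq(s)\,\dd s=\int_0^1\ \sum_{k:\,u_k+\rho\delta_k\le u}\delta_k\,q(u_k+\rho\delta_k)\,\dd\rho .
\]
For fixed $\rho\in(0,1]$, the sum runs over an initial segment of indices. Its terms equal $LhD_k$ for the times $s_k=u_k+\rho\delta_k$ and the $1$-Lipschitz maps $G_k=\delta_kb(s_k,\cdot)/(Lh)$. By Minkowski's inequality in $\rho$ and Proposition~\ref{prop:sum},
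\[
\biggl\|\sup_u\Bigl|\int_0^uq(s)\,\dd s\Bigr|\biggr\|\le Lh\,(2L+10)\sqrt d .
\]
Insert this and \eqref{eq:R} into \eqref{eq:gronwall}. Since $|\tilde\x_t-\x_t|\le\sigma_1|X_u-Y_u|$, we obtain
\[
\Bigl\|\sup_{t_M\le t\le1}|\tilde\x_t-\x_t|\Bigr\|
\le\sigma_1Le^L\Bigl[(L+1)e^L\Bigl(1+\frac{\|\x_1\|}{\bar\sigma_1}+2\sqrt d\Bigr)+(2L+10)\sqrt d\Bigr]h ,
\]
which is the required bound.

If $M=\infty$, apply this bound and \eqref{eq:R} to each finite initial part of the grid. By monotone convergence, both hold with suprema over $u\in[0,1)$. In particular $R<\infty$ almost surely, so the drift in \eqref{eq:Y} is bounded along each path, and $Y$ extends continuously to $u=1$. Thus $\tilde\x_0$ exists, and the bound holds on $0\le t\le1$ by continuity. \qed

\begin{remark}
The interpolation written in \cite[App.~C.2.2]{seeds} also freezes the weight $e^{-\lambda}$ during each step. This multiplies the drift of $Y$ by a factor in $[1,e^h]$. By Gr\"onwall's inequality it moves $Y$ by at most $(e^h-1)LR\exp(Le^h)$. Theorem~\ref{thm} therefore holds for that interpolation too, for $h\le1$ and with a larger $C$.
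\end{remark}

\end{document}
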